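# Multi-class Computational Dichotomies for Learning with Imperfect Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Imperfect labels, such as pseudo-labels, are commonly described by a mislabeling matrix. In this paper, we determine which matrices allow a multi-class majority vote to be learned in polynomial time. We treat every fixed number of classes, with no margin or distributional assumption. First, we suppose that each class is separated from the others by a threshold on its vote. Efficient learning is then possible if and only if no column of the matrix is a mixture of the other columns. Up to a randomized relabeling, this is exactly the diagonal condition of the C-bound with imperfect labels of Feofanov, Devijver and Amini, and our algorithm allows the matrix to be singular and unknown. Then, we suppose only that the true class has a maximal vote, ties being allowed. Efficient learning is now possible if and only if the matrix is invertible. The negative results assume the hardness of Learning with Errors, and they persist with almost as many correct labels as supervised learning requires. For statistical query algorithms in dimension $d$, we prove an unconditional lower bound of $2^{\Omega(\sqrt d)}$, already with three classes.

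## 1. Introduction

Many classification tasks offer few reliable labels and a large number of imperfect ones, produced by annotators or by an earlier classifier. The simplest description of the imperfect labels is a *mislabeling matrix*, whose $c$-th column is the distribution of the observed label when the true class is $c$.

Feofanov et al. (2021) used this model to analyze self-learning. They bounded the risk of a multi-class majority vote using imperfect labels, provided that every diagonal entry of the matrix is the largest in its row. Among the tasks they left open are estimating the matrix and learning the weights of the vote from such labels.

With two classes, learning is possible in polynomial time under any input distribution (Blum et al., 1998). With more classes, the same methods apply if the matrix is known and invertible. However, Diakonikolas et al. (2025) found singular matrices that defeat every efficient statistical query algorithm. This leaves the question of which matrices allow efficient learning.

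We answer it in two settings. In the first, the true class is the only one whose vote exceeds its threshold. In the second, the true class has a maximal vote, and it may be random when the vote is tied. Table 1 gives the answer. With unlimited computation, all six cases can be learned from polynomially many examples, so the distinctions are purely computational.

| Columns of the matrix (assumed distinct) | Separation by thresholds | Maximal vote, ties allowed |
|---|---|---|
| Linearly independent | polynomial | polynomial |
| Dependent, but none is a mixture of the others | polynomial | hard |
| One is a mixture of the others | hard | hard |

*Table 1: Complexity of learning from imperfect labels. Hardness assumes Learning with Errors.*

The first two rows consist exactly of the matrices that satisfy the condition of Feofanov et al. after a randomized relabeling. Thus, a condition introduced to make a risk bound valid is also a computational boundary.

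The usual tie-free model of multi-class linear classification lies between our two settings. We settle it in the first and last rows, and hence completely for three classes. We do not settle it in the middle row.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 combines and illustrates them, and Section 7 lists the remaining questions.

## 2. Related Work

Binary linear classifiers can be learned by statistical queries (Blum et al., 1998; Dunagan and Vempala, 2008), and such queries tolerate random label noise (Kearns, 1998). Multi-class methods typically undo the noise by inverting the matrix, after estimating it from anchor points if necessary (Patrini et al., 2017). Their guarantees deteriorate with the smallest singular value. Recent robust multi-class learners assume Gaussian or log-concave inputs (Diakonikolas et al., 2026a,b).

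The closest work is that of Diakonikolas et al. (2025). They observed that a class whose imperfect labels imitate a mixture of other classes can conceal those classes, and they deduced superpolynomial statistical query lower bounds. We start from their observation. At inverse-polynomial accuracy, we obtain a bound of $2^{\Omega(\sqrt d)}$ in their model, as well as hardness for all polynomial-time algorithms. They also rule out coarse approximations when there are many classes, which we do not address.

Lattice assumptions have been used to hide parallel slabs by Bruna et al. (2021), and to prove hardness under instance-dependent or adversarial noise by Diakonikolas et al. (2022) and Tiegel (2023). Like the last two works, we use slabs and polynomial features. Our additional difficulty is that the noise must depend on the class alone.

Our main algorithm combines the Massart learner of Diakonikolas et al. (2019) with the descent used in multicalibration (Hébert-Johnson et al., 2018). Separation by thresholds is the strong linear separability of Beygelzimer et al. (2019), without a margin. Our treatment of ties adapts the rescaling of Dadush et al. (2020).

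## 3. Framework and Definitions

Inputs are vectors $\mathbf x\in\mathbb Z^d$ with $b$-bit coordinates, one of which equals 1. The classes are $1,\dots,K$. The pair $(\mathbf X,Y)$ has an unknown distribution, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf e_c$ is the $c$-th basis vector. Given weights $\mathbf w_1,\dots,\mathbf w_K$, the *class votes* and the *margin* are
$$
v(\mathbf x,c):=\langle\mathbf w_c,\mathbf x\rangle,\qquad M(\mathbf x,y):=v(\mathbf x,y)-\max_{c\ne y}v(\mathbf x,c).
$$
This covers a $Q$-weighted majority vote over a finite set $\mathcal H$ with class thresholds $\theta_c$. Indeed, $\mathbb E_{h\sim Q}\mathbb 1\{h(x)=c\}-\theta_c$ is an affine function of the $K|\mathcal H|$ indicators $\mathbb 1\{h(x)=c\}$.

We assume that some unknown vote satisfies, almost surely, one of the conditions
$$
v(\mathbf X,Y)>0>v(\mathbf X,c)\quad\text{for all }c\neq Y,\tag{T}
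$$
$$
M(\mathbf X,Y)\ge0.\tag{M}
$$
Condition (T) implies (M). Under (M), the label may be random on tied examples, and errors on those examples are not counted. The *risk* of a classifier $f$ is
$$
R(f):=\Pr\big(f(\mathbf X)\ne Y,\ M(\mathbf X,Y)>0\big).
$$
Without ties, and in particular under (T), this is the ordinary error rate.

The learner receives independent copies of $(\mathbf X,\hat Y)$, where
$$
\Pr(\hat Y=j\mid Y=c,\mathbf X)=p_{j,c}.
$$
We write $\mathbf P=(p_{j,c})$ and denote its columns by $\mathbf p_1,\dots,\mathbf p_K$. The columns are assumed distinct, since otherwise two classes could be exchanged without changing the observations. Whenever an algorithm or a reduction uses $\mathbf P$, its entries are assumed rational.

For fixed $\mathbf P$, learning is *efficient* if an algorithm returns, with probability at least $2/3$, a classifier $f$ with $R(f)\le\varepsilon$, and both training and evaluation take time $\mathrm{poly}(d,b,1/\varepsilon)$. The classifier need not itself be a vote.

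## 4. Efficient Learning with Imperfect Labels

In this section, we first interpret the diagonal condition geometrically. Then we give an algorithm for each of the two settings.

### 4.1 The Diagonal Condition

The formula and the proof of the C-bound of Feofanov et al. (2021) use the row condition
$$
p_{i,i}>p_{i,j}\quad\text{for all }j\ne i.\tag{DC}
$$
We compare it with the quantity
$$
\delta(\mathbf P):=\min_c\ \mathrm{dist}\big(\mathbf p_c,\ \mathrm{conv}\{\mathbf p_j:j\ne c\}\big),
$$
which is positive exactly when no column is a mixture of the others. Looking at the $c$-th coordinate shows that $\delta(\mathbf P)\ge\min_{i\ne j}(p_{i,i}-p_{i,j})$.

**Proposition 4.1.** *We have $\delta(\mathbf P)>0$ if and only if $\mathbf{SP}$ satisfies (DC) for some column-stochastic $K\times K$ matrix $\mathbf S$.*

*Proof.* Suppose that $\mathbf{SP}$ satisfies (DC). Row $i$ of $\mathbf S$ is then a linear form that is larger at $\mathbf p_i$ than at every other column, so $\mathbf p_i$ is not a mixture of them.

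Conversely, let $\delta(\mathbf P)>0$. The open cones
$$N_i=\{\mathbf a:\langle\mathbf a,\mathbf p_i-\mathbf p_j\rangle>0\text{ for all }j\ne i\}$$
are nonempty and partition $\mathbb R^K$ up to a null set. For a standard Gaussian vector $\mathbf G$, put $\mathbf a_i=\mathbb E[\mathbf G\,\mathbb 1\{\mathbf G\in N_i\}]$. Then $\mathbf a_i\in N_i$ and $\sum_i\mathbf a_i=0$. For small $t>0$, the matrix with entries $S_{i,j}=1/K+t(\mathbf a_i)_j$ is column-stochastic. Finally, $(\mathbf{SP})_{i,j}=1/K+t\langle\mathbf a_i,\mathbf p_j\rangle$ satisfies (DC). ∎

Multiplication by $\mathbf S$ amounts to randomly relabeling the observed labels.

### 4.2 Multi-class Relabeling Algorithm

Under (T), the class is a function of the input. We estimate $\mathbf p_Y=\mathbb E[\mathbf e_{\hat Y}\mid\mathbf X]$ by a soft labeler $F$ with values in the probability simplex, and measure its quality by
$$
\Phi(F):=\mathbb E\|F(\mathbf X)-\mathbf p_Y\|^2\le2.
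$$
We use the following result.

**Lemma 4.2** (Diakonikolas et al., 2019). *Consider any distribution of $b$-bit points in $\mathbb R^D$. Suppose that, at each point, a random sign disagrees with a fixed halfspace with probability at most $\nu<1/2$. In time $\mathrm{poly}(D,b,1/\varepsilon')$ one can find, with probability at least $2/3$, an efficiently computable predictor of the sign with error at most $\nu+\varepsilon'$.*

Given $\varepsilon\in(0,1)$ and $0<\delta\le\min(1,\delta(\mathbf P))$, set
$$
r=\delta\varepsilon/64,\qquad\beta=r/(2K^2).
$$
Let $\mathcal G$ be a $(\beta/8)$-net of the simplex and $\mathcal A$ a $(\beta/8)$-net of the unit ball of $\mathbb R^K$. Both can be taken rational and of size $(K/\beta)^{O(K)}$. Put $\alpha=\beta\varepsilon/(16|\mathcal G|)$.

> **Algorithm 1.** Start with $F\equiv(1/K,\dots,1/K)$ and repeat the following, using fresh examples at each step.
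>
> 1. Split the input space into cells $C_{\mathbf z}$, $\mathbf z\in\mathcal G$, according to the point of $\mathcal G$ nearest to $F(\mathbf x)$.
> 2. For each $\mathbf z\in\mathcal G$ and $\mathbf a\in\mathcal A$, give every example of $C_{\mathbf z}$ a random sign $L$ with mean $\langle\mathbf a,\mathbf e_{\hat Y}-\mathbf z\rangle/2$. Apply Lemma 4.2 to the monomials of $\mathbf x$ of degree at most $K$, with $\nu=1/2-\beta/4$ and $\varepsilon'=\beta/8$.
> 3. For each resulting predictor $h$, and also for $h\equiv1$, form the candidate $\varphi(\mathbf x)=\mathbb 1\{\mathbf x\in C_{\mathbf z}\}h(\mathbf x)\mathbf a$. Estimate its *gain* $\mathbb E\langle\varphi(\mathbf X),\mathbf e_{\hat Y}-F(\mathbf X)\rangle$ within $\alpha/4$.
> 4. If some estimate is at least $3\alpha/4$, replace $F$ by the projection of $F+\alpha\varphi/2$ onto the simplex. Otherwise return $F$.

Cells are sampled by rejection. Each call in Step 2 is stopped after the time that suffices for a valid input on a cell of probability $\varepsilon/(4|\mathcal G|)$. Calls are repeated to increase confidence, and all their outputs are kept as candidates.

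**Theorem 4.3.** *Assume (T) and $\delta(\mathbf P)\ge\delta$. Without knowing $\mathbf P$, Algorithm 1 runs in time $(Kdb/(\delta\varepsilon))^{O(K)}$ and returns $F$ with $\Phi(F)\le\varepsilon$, with probability at least $0.99$.*

*Proof.* We first suppose that all estimates are accurate, and that all valid calls on cells of probability at least $\varepsilon/(4|\mathcal G|)$ succeed. Note that the gain equals $\mathbb E\langle\varphi,\mathbf p_Y-F\rangle$.

Let $\Phi(F)>\varepsilon$. We show that some candidate has gain at least $\alpha$. Cells of probability below $\varepsilon/(4|\mathcal G|)$ contribute at most $\varepsilon/2$ to $\Phi(F)$. Hence some cell $C=C_{\mathbf z}$ satisfies
$$
\Pr(C)\ge\frac{\varepsilon}{4|\mathcal G|},\qquad\mathbb E\big[\|F-\mathbf p_Y\|^2\mid C\big]\ge\frac\varepsilon2.
$$
It suffices to find a candidate on this cell with
$$
\mathbb E\big[h(\mathbf X)\langle\mathbf a,\mathbf p_Y-F(\mathbf X)\rangle\mid C\big]\ge\beta/4.\tag{1}
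$$

*Case 1: $\|\mathbf z-\mathbf p_c\|\le r$ for some $c$.* On $C$ we have $\|F-\mathbf p_c\|\le2r$. Thus $\varepsilon/2\le4r^2+2\Pr(Y\ne c\mid C)$, which gives $\Pr(Y\ne c\mid C)\ge\varepsilon/8$.

Let $\mathbf a^*$ be the unit vector pointing from $\mathbf p_c$ to its projection on the convex hull of the other columns. Then $\langle\mathbf a^*,\mathbf p_j-\mathbf p_c\rangle\ge\delta$ for all $j\ne c$. The nearest $\mathbf a\in\mathcal A$ satisfies the same inequalities with $\delta/2$. With $h\equiv1$, the left side of (1) is at least $\delta\varepsilon/16-2r=2r\ge\beta/4$.

*Case 2: $\|\mathbf z-\mathbf p_c\|>r$ for all $c$.* For a uniform unit vector $\mathbf a^*$ and a fixed unit vector $\mathbf u$, we have $\Pr(|\langle\mathbf a^*,\mathbf u\rangle|\le t)\le t\sqrt K$. Taking $t=K^{-2}$ and a union bound, we find $\mathbf a^*$ with $|\langle\mathbf a^*,\mathbf p_c-\mathbf z\rangle|\ge2\beta$ for all $c$. The nearest $\mathbf a\in\mathcal A$ therefore satisfies
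$$
|\langle\mathbf a,\mathbf p_c-\mathbf z\rangle|\ge\beta\quad\text{for all }c.\tag{2}
$$
Let $\mathcal N=\{c:\langle\mathbf a,\mathbf p_c-\mathbf z\rangle<0\}$, and consider the polynomial
$$
g(\mathbf x)=\prod_{c\in\mathcal N}\big(-v(\mathbf x,c)\big),
$$
of degree at most $K$. By (T), exactly one factor is negative if $Y\in\mathcal N$, and all factors are positive otherwise. So $g(\mathbf X)$ has the sign of $\mathbb E[L\mid\mathbf X]=\langle\mathbf a,\mathbf p_Y-\mathbf z\rangle/2$. By (2), $L$ disagrees with this sign with probability at most $1/2-\beta/4$ at every point.

The call to Lemma 4.2 is thus valid, and it returns $h$ with $\mathbb E[hL\mid C]\ge\beta/4$. Equivalently, $\mathbb E[h\langle\mathbf a,\mathbf p_Y-\mathbf z\rangle\mid C]\ge\beta/2$. Since $\|F-\mathbf z\|\le\beta/8$ on $C$, inequality (1) follows.

Consequently, the algorithm stops only when $\Phi(F)\le\varepsilon$. An accepted candidate has gain at least $\alpha/2$ and satisfies $\|\varphi\|\le1$. Projection cannot increase the distance to $\mathbf p_Y$, so each update gives
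$$
\Phi(F_{\rm new})\le\Phi(F)-\alpha\cdot\frac\alpha2+\frac{\alpha^2}4=\Phi(F)-\frac{\alpha^2}4.
$$
There are at most $8/\alpha^2$ updates. Each round handles $|\mathcal G||\mathcal A|$ learning problems in dimension at most $(d+1)^K$, and $F$ is evaluated by replaying the updates. Logarithmically many repetitions, Hoeffding's inequality and a union bound justify the initial supposition with probability $0.99$ within the stated time. ∎

The proof uses $\delta(\mathbf P)>0$ only in Case 1. If $\mathbf p_c$ is a mixture of other columns, a cell can look like class $c$ while containing other classes. Section 5 shows that no efficient algorithm avoids this obstruction.

### 4.3 Naming the Classes and Estimating the Matrix

It remains to convert $F$ into a classifier.

**Corollary 4.4.** *Assume (T) and $\delta(\mathbf P)\ge\delta$. Risk $\varepsilon$ is attainable with probability $2/3$ in time $(Kdb/(\delta\varepsilon))^{O(K)}$ in each of the following situations.*

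1. *The matrix is known.*
2. *The matrix is unknown, and $\lceil20K/\varepsilon\rceil$ correctly labeled examples are given.*
3. *The matrix is unknown, it satisfies $p_{i,i}-p_{i,j}\ge\delta$ for $j\ne i$, and every class has probability at least $\varepsilon$.*

*In the third situation, no correct label is used, and every column of $\mathbf P$ is also estimated within $\varepsilon$.*

*Proof.* Put $l=\lceil20K/\varepsilon\rceil$. Call a point of class $y$ *good* if $\|F(\mathbf x)-\mathbf p_y\|<\delta\varepsilon/4$. Apply Theorem 4.3 with accuracy $(\delta\varepsilon/4)^2/(100l)$. By Markov's inequality, a random point is bad with probability at most $1/(100l)\le\varepsilon/2$. The columns are at least $\delta$ apart.

In the first situation, predict the column nearest to $F(\mathbf x)$. This is correct on good points.

In the second, predict the label of the correctly labeled example whose value of $F$ is nearest. All $l$ examples are good with probability at least $0.99$. The rule is then correct on every good point whose class occurs among them. The missing classes have expected mass at most $K/(el)\le\varepsilon/50$, so their mass is at most $\varepsilon/2$ with probability at least $0.96$.

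In the third, draw $l$ unlabeled points. With probability at least $0.99-Ke^{-20K}$, they are all good and include every class. The point maximizing the $c$-th coordinate of $F$ then belongs to class $c$, since $p_{c,c}\ge p_{c,j}+\delta$ for $j\neq c$. Its value of $F$ estimates $\mathbf p_c$. Use these $K$ points as the labeled examples of the preceding rule. ∎

The last part carries out, under (T), the suggestion of Feofanov et al. (2021) to find anchor points among the unlabeled examples.

### 4.4 Votes with Ties

Under (M), a union of classes need not be described by the sign of a low-degree polynomial. We use invertibility instead.

**Theorem 4.5.** *Assume (M), and let $\mathbf P$ be known and invertible. Risk $\varepsilon$ is attainable with probability $2/3$ in time $\mathrm{poly}(K,d,b,1/\varepsilon,\|\mathbf P^{-1}\|)$.*

Without ties, this follows from the statistical query algorithms cited in Section 2. The proof in the general case is given in Appendix A.

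## 5. Lower Bounds for Learning with Imperfect Labels

In this section, we show that neither matrix condition can be weakened. We start from probability vectors $\boldsymbol\pi,\boldsymbol\pi'$ on the classes, with disjoint supports $I,J$, such that
$$
\mathbf P\boldsymbol\pi=\mathbf P\boldsymbol\pi'=:\bar{\mathbf p},\qquad|I|\ge2.\tag{3}
$$
Such vectors exist whenever $\mathbf P$ is singular. Indeed, the entries of a kernel vector sum to zero, so we can normalize its positive and negative parts. One part has at least two nonzero entries because the columns are distinct. If $\delta(\mathbf P)=0$, we can take $|J|=1$.

### 5.1 Hardness for Polynomial-Time Algorithms

Let $\chi$ be the rounded Gaussian distribution of width $3\sqrt n$, truncated to $[-n,n]$. A Learning with Errors (LWE) sample with secret $\mathbf s\sim\chi^n$ is a vector $\mathbf a\in\mathbb Z_q^{n+1}$ with $\mathbf a_{1:n}$ uniform and
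$$
a_{n+1}=\langle\mathbf s,\mathbf a_{1:n}\rangle+e\pmod q,\qquad e\sim\chi.
$$

**Assumption (LWE).** *For every constant $c\ge2$ and primes $q\in[n^c,2n^c]$, no randomized polynomial-time algorithm distinguishes, with constant advantage, LWE samples sharing a secret from uniform samples.*

This standard assumption follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Applebaum et al., 2009).

Fix $0<\tau\le1/(4K)$ and put $\tau_c=8^{c-K-1}\tau$. We transform a sample $\mathbf a$ into a triple $(\mathbf X,C,\hat Y)$ as follows.

1. Draw a class $C\sim\boldsymbol\pi$, a label $\hat Y\sim\mathbf p_C$, and an offset $\xi$ uniform on $[\tau_C,2\tau_C]$.
2. Draw $\mathbf U$ uniform on $[0,1)^{n+1}$. Reduce $(\mathbf a+\mathbf U)/q+\xi\mathbf e_{n+1}$ modulo 1 to a point $\mathbf u\in[-\frac12,\frac12)^{n+1}$.
3. Draw $\rho$ uniform on $[1,2]$, and round $\rho\mathbf u$ to the grid of step $\tau_1/(8n^2)$. Let $\mathbf X$ list the monomials of degree at most two in the integer grid coordinates.

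For large $n$, the vector $\mathbf X$ has fewer than $n^2$ coordinates, each of $O(\log(n/\tau))$ bits. Sampling the continuous variables with polynomially many bits changes the output distribution negligibly.

For an LWE sample, $\mathbf u$ lies near one of a family of parallel hyperplanes, and its offset encodes $C$. The random dilation erases this information near every hyperplane except the one through the origin. We can therefore declare all the other points to belong to $J$, without knowing which points they are.

**Lemma 5.1.** *If $\mathbf a$ is uniform, then $\mathbf X$ is independent of $(C,\hat Y)$. If $\mathbf a$ is an LWE sample with secret $\mathbf s$, there is a distribution $D_{\mathbf s}$ of correctly labeled examples, efficiently samplable given $\mathbf s$, with the following properties for some $\zeta=O_K(n\tau+n^2/(q\tau))$.*

1. *It satisfies (M), and it satisfies (T) if $|J|=1$.*
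2. *The pair $(\mathbf X,\hat Y)$ is within total variation $\zeta$ of an example from $D_{\mathbf s}$ mislabeled by $\mathbf P$.*
3. *Every classifier $f$, with risk $R(f)$ under $D_{\mathbf s}$, satisfies*
$$
\mathbb E\big[\mathbb 1\{f(\mathbf X)=C\}-\pi_{f(\mathbf X)}\big]\ge\frac{1-\max_c\pi_c}{2n^2}-2R(f)-\zeta.\tag{4}
$$

The proof is given in Appendix B.1.

**Theorem 5.2.** *Assume (LWE) and fix $\eta\in(0,1)$. If $\delta(\mathbf P)=0$, no polynomial-time algorithm attains risk $d^{-\eta}$ with probability $2/3$ under (T), even when given $\mathbf P$ and $d^{1-\eta}$ correctly labeled examples. If $\mathbf P$ is singular, the same holds under (M).*

*Proof.* Suppose that such an algorithm exists. We give it inputs made of $G=n^{\lceil3/\eta\rceil}$ blocks and a constant coordinate. An example chooses a uniform block $i$, fills it according to $D_{\mathbf s_i}$, and is zero in the other blocks. The secrets $\mathbf s_i$ are independent. Concatenating the weights of the blocks shows that (T), respectively (M), holds. Since $G\le d\le Gn^2$, we have
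$$
d^{-\eta}\le n^{-3},\qquad d^{1-\eta}\le G/n.
$$
Let $N\ge n^5$ be a polynomial bounding the training and evaluation times for $b\le n$. Choose $\tau=1/(n^2N)$ and a polynomially large prime $q\ge n^5N^2$. Then $b=O(\log n)$ and $\zeta=O(1/(nN))$.

The distinguisher chooses a uniform block $i^*$ and draws the secrets of the other blocks itself. It produces the imperfect examples of block $i^*$ by transforming its input samples. It gives up if a correctly labeled example falls in that block, which has probability at most $1/n$. After obtaining $f$, it estimates the left side of (4) on block $i^*$, using $n^5$ fresh samples.

If the input samples are uniform, this expectation is zero for every $f$.

If they are LWE samples, the run is within total variation $o(1)$ of a run on a valid instance that is independent of $i^*$. By Markov's inequality, the risk on block $i^*$ is at most $10n^{-3}$ with probability at least $\frac23\cdot\frac9{10}-o(1)$. In that event, (4) shows that the expectation is $\Omega(n^{-2})$.

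By Hoeffding's inequality, $n^5$ samples distinguish these two values with probability $1-o(1)$. This contradicts (LWE). ∎

For comparison, linear programming attains risk $d^{-\eta}$ under (T) from $\tilde O(d^{1+\eta})$ correct labels alone. Since $\eta$ is arbitrary, imperfect labels save almost nothing in the worst case when $\delta(\mathbf P)=0$.

The hard instances can be written as majority votes of decision stumps. Encode the input by bits $x_1,\dots,x_m$, and use the voters that predict $c$ if $x_k=1$ and $c'$ otherwise. Their weighted votes include
$$\frac1m\sum_k\big(x_k\boldsymbol\mu_k+(1-x_k)\boldsymbol\mu'_k\big)$$
for arbitrary probability vectors $\boldsymbol\mu_k,\boldsymbol\mu'_k$. They therefore include $1/K+t\big(v(\mathbf x,c)-\frac1K\sum_jv(\mathbf x,j)\big)$ for small $t>0$. When $|J|=1$, the votes constructed in Appendix B.1 have constant sum, so separation by thresholds is preserved.

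### 5.2 Unconditional Bounds for Statistical Queries

A statistical query of tolerance $t$ returns $\mathbb E\,\phi(\mathbf X,\hat Y)$ within $t$, for a chosen function $\phi$ with values in $[-1,1]$. Following Diakonikolas et al. (2025), we allow real inputs here.

**Theorem 5.3.** *The following statements hold, with implicit constants and $c_0>0$ depending only on $\mathbf P$.*

1. *If $\delta(\mathbf P)=0$, attaining risk $c_0/\sqrt d$ under (T) requires $2^{\Omega(\sqrt d)}$ queries or tolerance $2^{-\Omega(\sqrt d)}$. If $\mathbf P$ is singular, the same holds under (M).*
2. *If $\mathbf P$ has rank $r<K$, attaining risk $c_0$ under (T) requires $2^{\Omega(d^{1/4})}$ queries or tolerance $O(d^{-K/(12r)})$.*

The proof is given in Appendix B.2. By the second statement, the exponent $O(K)$ in Theorem 4.3 cannot be improved in order by statistical query algorithms for matrices of bounded rank.

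## 6. Classification of Mislabeling Matrices

Proposition 4.1, Corollary 4.4 and Theorems 4.5 and 5.2 give our main result.

**Theorem 6.1.** *Assume (LWE), and fix a mislabeling matrix $\mathbf P$ with distinct columns.*

1. *Under (T), efficient learning is possible if and only if no column of $\mathbf P$ is a mixture of the others. Equivalently, some randomized relabeling of $\mathbf P$ satisfies (DC).*
2. *Under (M), efficient learning is possible if and only if $\mathbf P$ is invertible.*

*Both sufficiency statements are unconditional.*

For $K=3$, both criteria say that the columns are not collinear. Hence, under (LWE), ordinary three-class linear classification with random label noise is efficiently solvable exactly when the matrix is invertible.

As an illustration, consider
$$
\mathbf P_1=\frac1{10}\begin{pmatrix}6&0&3\\0&6&3\\4&4&4\end{pmatrix},\qquad
\mathbf P_2=\frac14\begin{pmatrix}2&1&0&1\\1&2&1&0\\0&1&2&1\\1&0&1&2\end{pmatrix}.
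$$
The matrix $\mathbf P_1$ is of the kind studied by Diakonikolas et al. (2025). The correct label is always the most likely one, but the third column is the average of the first two, so both settings are hard. The matrix $\mathbf P_2$ satisfies (DC), but $\mathbf p_1+\mathbf p_3=\mathbf p_2+\mathbf p_4$, so it belongs to the middle row of Table 1. More generally, $p_{i,j}=(1+\cos(2\pi(i-j)/K))/K$ satisfies (DC) and has rank three for every $K\ge3$.

Finally, the hard cases do not lack information. With unlimited time, run Algorithm 1 with the candidates $\mathbb 1_E(\mathbf p_c-F)/2$, where $E$ ranges over intersections of $K-1$ open halfspaces. These sets have polynomial VC dimension, so polynomially many fresh examples estimate all gains in a round. When $E$ is the set on which $c$ is the unique maximizer, the gain is $\frac12\mathbb E[\mathbb 1_E\|\mathbf p_c-F\|^2]$, and at termination it is at most $\alpha$. The nearest-column rule then has risk at most $8K\alpha/\min_{i\ne j}\|\mathbf p_i-\mathbf p_j\|^2$, for any chosen $\alpha>0$.

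## 7. Conclusion and Future Work

We classified the mislabeling matrices that allow efficient learning of a multi-class vote in two settings. Under separation by thresholds, the criterion is the diagonal condition of the C-bound with imperfect labels, up to relabeling, and the matrix need not be known. For general votes with ties, the criterion is invertibility.

Three questions remain. Firstly, the tie-free model is unresolved for singular matrices with $\delta(\mathbf P)>0$, which exist from four classes onward. Our algorithm for these matrices uses thresholds, while our lower bound uses ties. Secondly, the exponent of $d$ under (T) is determined only up to a factor of the order of the rank. Thirdly, the errors of pseudo-labels usually depend on the instance. Arbitrary bounded dependence is hard even with two classes (Diakonikolas et al., 2022), and it would be useful to identify forms of dependence that self-learning produces and that remain tractable.

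## Appendix A. Tools for Section 4

*Proof of Theorem 4.5.* Expectations under the true labels can be estimated through the identity
$$
\mathbb E\,\phi(\mathbf X,Y)=\mathbb E\sum_c(\mathbf P^{-1})_{c,\hat Y}\,\phi(\mathbf X,c).
$$
Let $Y'$ be uniform among the classes other than $Y$. Put $\mathbf Z=(\mathbf e_Y-\mathbf e_{Y'})\otimes\mathbf X$, a nonzero integer vector of dimension $D=Kd$. The concatenated weights satisfy $\langle\mathbf w,\mathbf Z\rangle\ge0$. If equality always holds, every classifier has risk zero, so we suppose otherwise.

Consider the linear system that requires $\langle\mathbf w,\mathbf z\rangle\ge1$ where this product is positive and $\langle\mathbf w,\mathbf z\rangle=0$ on the rest of the support. It is feasible, so by Cramer's rule it has a solution with $\mathrm{poly}(D,b)$ bits. After normalization, we may assume for a known $B=\mathrm{poly}(D,b)$ that
$$
\|\mathbf w\|=1,\qquad\|\mathbf Z\|\le e^B,\qquad\langle\mathbf w,\mathbf Z\rangle\in\{0\}\cup[e^{1-B},\infty).
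$$

**Algorithm.** Put $\varepsilon_1=\varepsilon/(4K)$ and $\sigma=\varepsilon_1^2/(400D)$. We maintain an odd function $H$, a matrix $\mathbf A$ and a counter $t$, initially $0$, $\mathbf I$ and $0$. Write
$$
\bar{\mathbf z}=\mathbf{Az}/\|\mathbf{Az}\|,\qquad s(\mathbf z)=\ln\|\mathbf{Az}\|+B+9\sigma t.
$$
A point is *active* if $s(\mathbf z)$ has never been negative. Its weight is $\omega(\mathbf z)=\mathbb 1\{\mathbf z\text{ active}\}/(1+e^{H(\mathbf z)})$. In each round, estimate
$$
\mu=\mathbb E\,\omega,\qquad\mathbf m=\mathbb E[\omega\bar{\mathbf Z}],\qquad\Sigma=\mathbb E[\omega\bar{\mathbf Z}\bar{\mathbf Z}^\top]
$$
within $\sigma$ in norm from fresh examples, with $\tilde\Sigma$ symmetric. Then proceed as follows.

- If $\tilde\mu\le\varepsilon_1$, stop.
- Otherwise, if $\|\tilde{\mathbf m}\|\ge2\sigma$, add $\langle\tilde{\mathbf m},\bar{\mathbf z}\rangle$ to $H(\mathbf z)$.
- Otherwise, *rescale*: replace $\mathbf A$ by $\mathbf{VA}$, where $\mathbf V=\mathbf I-\tilde\Sigma/2$, and increase $t$ by one.

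**Untied points remain active.** Let $\bar{\mathbf w}$ be the unit vector along $\mathbf A^{-\top}\mathbf w$. Since $0\le\langle\bar{\mathbf w},\bar{\mathbf Z}\rangle\le1$, at a rescaling we have
$$\bar{\mathbf w}^\top\Sigma\bar{\mathbf w}\le\langle\bar{\mathbf w},\mathbf m\rangle\le3\sigma.$$
Moreover, $0\preceq\Sigma\preceq\mathbf I$ gives $(\mathbf I-\Sigma/2)^{-2}\preceq\mathbf I+3\Sigma$ and $\|\mathbf V^{-1}-(\mathbf I-\Sigma/2)^{-1}\|\le4\sigma$. Hence $\|\mathbf V^{-1}\bar{\mathbf w}\|\le1+9\sigma$, and by induction $\|\mathbf A^{-\top}\mathbf w\|\le e^{9\sigma t}$. By the Cauchy–Schwarz inequality, $s(\mathbf z)\ge1$ whenever $\langle\mathbf w,\mathbf z\rangle>0$.

**Number of rounds.** The potential $\mathbb E[\mathbb 1\{\text{active}\}\ln(1+e^{-H})]$ starts below 1 and does not increase at a rescaling. The logistic loss has second derivative at most $1/4$. An update of $H$ therefore lowers the potential by at least $\langle\tilde{\mathbf m},\mathbf m\rangle-\|\tilde{\mathbf m}\|^2/8\ge\sigma^2$, so there are at most $\sigma^{-2}$ updates.

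For rescalings, consider $\Psi=\mathbb E[\mathbb 1\{\text{active}\}(s+1)]\ge0$, which is initially at most $2B+1$. Since $\Sigma^2\preceq\Sigma$,
$$
e^{-1}\le\|\mathbf V\bar{\mathbf z}\|\le1-\tfrac38\bar{\mathbf z}^\top\Sigma\bar{\mathbf z}+\tfrac\sigma2.
$$
By the left inequality, a point that has just become inactive still has $s+1\ge0$, so removing it cannot increase $\Psi$. Furthermore, $\mu\ge\varepsilon_1/2$ gives
$$
\mathbb E\big[\mathbb 1\{\text{active}\}\bar{\mathbf Z}^\top\Sigma\bar{\mathbf Z}\big]\ge\operatorname{tr}\Sigma^2\ge\mu^2/D\ge100\sigma.
$$
A rescaling thus lowers $\Psi$ by at least $37.5\sigma-9.5\sigma\ge\sigma$, and there are at most $(2B+1)/\sigma$ rescalings. The matrices have polynomial bit length, and the inequalities leave room to evaluate roots, logarithms and exponentials to polynomial precision.

**Prediction.** At termination $\mu\le2\varepsilon_1$. Since untied points are active,
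$$\Pr\big(\langle\mathbf w,\mathbf Z\rangle>0,\ H(\mathbf Z)\le0\big)\le4\varepsilon_1.$$
Predict the class $i$ with $H((\mathbf e_i-\mathbf e_j)\otimes\mathbf x)>0$ for all $j\ne i$, and predict arbitrarily if there is none. At most one such class exists because $H$ is odd. A union bound over $Y'$ gives risk at most $4K\varepsilon_1=\varepsilon$. ∎

## Appendix B. Tools for Section 5

### B.1 Proof of Lemma 5.1

If $\mathbf a$ is uniform, then $\mathbf u$ is uniform on the cube whatever the value of $\xi$. This proves the first assertion.

For an LWE sample, define the linear form $z(\mathbf u)=u_{n+1}-\langle\mathbf s,\mathbf u_{1:n}\rangle$. Then
$$
z(\mathbf u)\equiv\xi+\big(e+U_{n+1}-\langle\mathbf s,\mathbf U_{1:n}\rangle\big)/q\pmod1.
$$
The second term is independent of $(C,\xi)$ and is at most $3n^2/q$ in absolute value. Given $C$, the offset $\xi$ is uniform on an interval of length at least $\tau_1$. Dropping the second term therefore costs at most $3n^2/(q\tau_1)$ in total variation. From now on, $\mathbf u_{1:n}$ is uniform and independent of $(C,\xi,\hat Y)$, and
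$$
z(\mathbf u)=k+\xi,\qquad k\in\mathbb Z.
$$
We define $D_{\mathbf s}$ by setting $Y=C$ when $k=0$, and drawing $Y\sim\boldsymbol\pi'$ independently when $k\ne0$.

**The votes.** Let $z$ now denote the value of the linear form at the rounded point. Rounding changes it by at most $\tau_1/4$. If $k=0$, then $z\in(0.7\tau_C,5\tau_C)$, and these intervals are disjoint subsets of $(0,\tau)$. If $k\ne0$, then $|z|\ge1/2$. Define
$$
v_c=(z-0.7\tau_c)(5\tau_c-z)\quad(c\in I),\qquad v_j=-\tfrac1{16}-\sum_{c\in I}v_c\quad(j\in J),
$$
and give the remaining classes the vote $-1$. All these votes are linear in $\mathbf X$.

When $k=0$, only $v_C$ is positive, because $|v_c|\le\tau^2$ for $c\in I$. When $k\ne0$, we have $v_c\le-1/16$ for $c\in I$. As $|I|\ge2$, the positive votes are then exactly those of $J$, and they are equal. This proves the first property.

**The effect of the dilation.** We claim that, given any $\xi\in[0,\tau]$, the law of $\mathbf y=\rho\mathbf u$ restricted to $\{k\ne0\}$ is within $O(n\tau)$ in $L^1$ of the same law for $\xi=0$.

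If $\mathbf s=0$, then $k=0$ always and there is nothing to prove. Otherwise every coordinate of $\mathbf u$ is uniform. For fixed $k\ne0$, the map $(\mathbf u_{1:n},\rho)\mapsto\mathbf y$ has Jacobian $\rho^n|k+\xi|$. The corresponding part of the law has density
$$
g_{k,\xi}(\mathbf y)=\frac{\mathbb 1\{\rho\in[1,2],\ \mathbf y/\rho\in[-\frac12,\frac12)^{n+1}\}}{\rho^n|k+\xi|},\qquad\text{where }\rho=\frac{z(\mathbf y)}{k+\xi}.
$$
At the same point $\mathbf y$, replacing $\xi$ by $0$ multiplies $\rho$ by $\kappa=(k+\xi)/k\in[1-\tau,1+\tau]$.

Outside an event of probability $(2n+6)\tau$, we have $\rho\in[1+2\tau,2-2\tau]$ and $\|\mathbf u\|_\infty\le\frac12-\tau$. In that case both indicators equal one, and
$$g_{k,0}=\kappa^{1-n}g_{k,\xi}\ge(1-n\tau)g_{k,\xi}.$$
Consequently,
$$
\sum_{k\ne0}\int(g_{k,\xi}-g_{k,0})_+\le(3n+6)\tau.
$$
The total masses of the two laws differ by at most $\tau$, since $\langle\mathbf s,\mathbf u_{1:n}\rangle$ is uniform modulo 1. The claim follows.

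Thus, on $\{k\ne0\}$, the input is independent of $(C,\hat Y)$ up to an error $O(n\tau)$. By (3), replacing $C\sim\boldsymbol\pi$ by $Y\sim\boldsymbol\pi'$ leaves the law of $\hat Y$ unchanged. This proves the second property.

**The test.** By the claim, the event $\{k\ne0\}$ contributes $O(n\tau)$ in absolute value to the left side of (4). On $\{k=0\}$, the margin is positive and the integrand is at least $1-\max_c\pi_c-2\cdot\mathbb 1\{f(\mathbf X)\ne Y\}$.

Finally, $k=0$ whenever $|\langle\mathbf s,\mathbf u_{1:n}\rangle|\le1/4$. This sum is symmetric, unimodal and supported in $[-n^2/2,n^2/2]$, so $\Pr(k=0)\ge1/(2n^2)$. This proves (4). ∎

### B.2 Proof of Theorem 5.3

We use the hidden-direction construction of Diakonikolas et al. (2017) and the correlation argument of Feldman et al. (2017).

Let $h_m$ be the orthonormal Hermite polynomials. They satisfy $h_m'=\sqrt m\,h_{m-1}$, $|h_m(t)|\le2e^{t^2/4}$ and $h_m(0)^2\le1$. The $k$-point Gauss–Hermite rule matches the first $2k-1$ Gaussian moments. Its nodes $t_1,\dots,t_k$ lie in $[-2\sqrt k,2\sqrt k]$ and are at least $1/\sqrt k$ apart. For odd $k$, zero is a node of weight $1/\sum_{m<k}h_m(0)^2\ge1/k$.

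**Construction.** We attach to each node a class distribution $\boldsymbol\pi^{(i)}$, with $\mathbf P\boldsymbol\pi^{(i)}=\bar{\mathbf p}$ for all $i$.

- For the first statement, $k$ is odd. The node zero receives $\boldsymbol\pi$. The other nodes, called *background* nodes, receive $\boldsymbol\pi'$.
- For the second, $k=\lceil K/r\rceil$. By the theorem of Tverberg (1966), any $(k-1)r+1$ points in affine dimension $r-1$ split into $k$ groups whose convex hulls meet. Applied to the columns, it gives distributions $\boldsymbol\pi^{(i)}$ with disjoint supports. There are no background nodes.

Let $\tau<1/(2\sqrt k)$. Draw a node $i$ according to its weight, then $Y\sim\boldsymbol\pi^{(i)}$ and $\hat Y\sim\mathbf p_Y$. At a background node, draw $Z$ uniformly on $t_i+(0,\tau)$. At any other node, draw it uniformly on $t_i+\frac\tau K(Y-1,Y)$.

For a unit vector $\mathbf u\in\mathbb R^n$, let $\mathbf x$ have component $Z$ along $\mathbf u$ and be standard Gaussian in the orthogonal complement. The input lists the monomials of $\mathbf x$ of degree at most two, so $d=\Theta(n^2)$. Each non-background class occupies one interval of $Z$, and the background is given by $Z^2>1/(4k)$. Quadratic votes therefore give (M), and they give (T) unless the background contains several classes.

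**Correlations.** Let $E_{\mathbf u}$ be the law of $(\mathbf x,\hat Y)$. Let $E_0$ be the law under which $\mathbf x$ is standard Gaussian and $\hat Y\sim\bar{\mathbf p}$ is independent of it. Put $a_m(j)=\mathbb E[h_m(Z)\mid\hat Y=j]$.

The label $\hat Y$ is independent of the node, and $Z$ is within $\tau$ of the node. The conditional density of $Z$ is at most $K/\tau$. The facts above and Parseval's identity then give a constant $C_0=C_0(K)$ such that
$$
\sum_{1\le m<2k}a_m(j)^2\le C_0^k\tau^2,\qquad\sum_{m\ge1}a_m(j)^2\le C_0^k/\tau=:\Lambda.
$$
The functions $\ell_{\mathbf u}=dE_{\mathbf u}/dE_0-1$ satisfy
$$
\langle\ell_{\mathbf u},\ell_{\mathbf u'}\rangle_{E_0}=\sum_j\bar p_j\sum_{m\ge1}a_m(j)^2\langle\mathbf u,\mathbf u'\rangle^m.
$$
Take a set $\mathcal U$ of $e^{\Omega(\lambda^2n)}$ unit vectors whose pairwise inner products are at most $\lambda$ in absolute value, and set $\tau=\lambda^{2k/3}$. The squared norms of the $\ell_{\mathbf u}$ are at most $\Lambda$, and their pairwise correlations are at most $\gamma:=2C_0^k\lambda^{4k/3}$.

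Suppose that the mean of a query exceeds its mean under $E_0$ by more than $\sqrt{2\gamma}$ for $s$ directions of $\mathcal U$. The Cauchy–Schwarz inequality gives $2\gamma s^2\le s\Lambda+s^2\gamma$, so $s\le\Lambda/\gamma$. Counting both signs, each query distinguishes at most $\lambda^{-2k}$ directions from $E_0$ at tolerance $\sqrt{2\gamma}$.

**From learning to distinguishing.** For a classifier $f$, consider the query
$$\tfrac12\langle\mathbf p_{f(\mathbf x)}-\bar{\mathbf p},\ \mathbf e_{\hat Y}-\bar{\mathbf p}\rangle.$$
Its mean is zero under $E_0$, and the background contributes zero under $E_{\mathbf u}$. Its mean under $E_{\mathbf u}$ is therefore at least
$$
\tfrac12\mathbb E\big[\|\mathbf p_Y-\bar{\mathbf p}\|^2\,\mathbb 1\{\text{not background}\}\big]-2R(f).
$$
If $f$ has the required risk and $c_0$ is small, this is $\Omega(1/k)$ in the first statement and $\Omega(1)$ in the second. With the parameters below, it exceeds $\sqrt{2\gamma}$.

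Now answer all $N$ queries of the learner according to $E_0$, and append this last query. Apart from at most $(N+1)\lambda^{-2k}$ directions, all answers are valid and the output fails. Averaging over the learner's randomness, success with probability $2/3$ at tolerance $\sqrt{2\gamma}$ requires
$$N+1\ge\tfrac23|\mathcal U|\lambda^{2k}.$$

For the first statement, choose a constant $\lambda$ with $C_0\lambda^{4/3}\le1/2$. Then take an odd $k=\Theta(n)$ small enough that $|\mathcal U|\lambda^{2k}=2^{\Omega(n)}$. This gives $\gamma=2^{-\Omega(n)}$.

For the second, take $\lambda=n^{-1/4}$. Then $|\mathcal U|\lambda^{2k}=2^{\Omega(\sqrt n)}$ and $\sqrt{2\gamma}=O(n^{-k/6})$.

Substituting $d=\Theta(n^2)$ completes the proof. ∎
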